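\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\I}{\mathcal I}
\newcommand{\Risk}{\mathcal R}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}
\title{Minimax estimates of smooth densities from disjoint strata with unknown sampling weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a population can be recovered from $n$ observations when each of $J$ disjoint strata is sampled with its own unknown weight. The strata are congruent cubes in $[0,1]^d$, the ratios of the weights are bounded, and the log density has H\"older smoothness $s>1$. We obtain the minimax $L^2$ rate for the density up to constants if $n/J$ exceeds a sufficiently large constant or $d<2s$, and up to a factor $n^{o(1)}$ if $n/J\to0$. For $d\le 2s+2$ we do the same for population means. The density is consistently estimable exactly when $J=o(n^{d/2})$. In three or more dimensions there can thus be far more unknown weights than observations, and up to $n^{d/(2s+d)}$ of them leave its rate unchanged. If $2s<d\le2s+2$, the exponent of the minimax rate for means jumps as $J$ passes the order of $n$, where the occupied strata cease to percolate.
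\end{abstract}

\section{Introduction}

We show that smoothness alone can undo sample selection with a very large number of unknown parameters, and we determine the price. The data are an i.i.d.\ sample $\bx_1,\dots,\bx_n$ from
\begin{equation}\label{eq:model}
q(x)=\frac{w(x)f(x)}{\int wf},\qquad x\in[0,1]^d .
\end{equation}
Here $f$ is the population density, and $L=\log f$ has H\"older smoothness $s>1$. The sampling weight $w$ is constant on each of $J$ known strata, which are cubes of side $h=J^{-1/d}$. The $J$ values of $w$ are unknown and are restricted only by a bound on their ratios. The model describes a survey whose response rates differ across brackets of income and age, or records compiled by jurisdictions that differ in their diligence.

The established remedies need more than this. A known positive weight function does not affect rates of density estimation (Efromovich, 2004). The econometric literature on endogenous stratification uses known population shares (Manski and Lerman, 1977) or parametric structure (Cosslett, 1981; Imbens and Lancaster, 1996). In the nonparametric theory of Vardi (1985) and Gill, Vardi and Wellner (1988), the population is identified only if the samples are linked by overlaps, and disjoint strata have none. Continuity of $f$ does restore identification, since the jump of $\log q$ at a border is the jump of $\log w$. This is the quantity estimated by McCrary (2008). But the errors accumulate from border to border, and the method fails when most strata are empty. We are not aware of a minimax theory for growing $J$.

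Our starting point is Pinkse and Schurter (2020). They estimate the derivatives of a log density before its level, by integrating by parts against a function that vanishes at the ends of the window. Related identities underlie Cox (1985) and Hyv\"arinen (2005). Their concern is a single boundary point, but their moment conditions have a further property: they remain valid if the density is multiplied by an unknown constant. They can therefore be added up over strata, however few observations each contains. This suggests estimating $\nabla L$ within strata and integrating. The same idea is used in molecular simulation as umbrella integration (K\"astner and Thiel, 2005), and Alrachid and Leli\`evre (2015) integrate an estimated gradient by solving a Poisson equation, as we do.

We find three effects. First, the slopes within strata carry the information of
\[
N=nh^2=nJ^{-2/d}
\]
noisy observations of $\nabla L$. The density is consistently estimable if and only if $N\to\infty$. If $d\ge3$ and $n/J$ exceeds a sufficiently large constant, its minimax $L^2$ rate is
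\[
n^{-s/(2s+d)}+N^{-s/(2s+d-2)} .
\]
The rates in one and two dimensions have a different form. The dependence on dimension recalls estimation from noisy differences on a lattice (Barooah and Hespanha, 2007).

Second, a trend in $L$ can hide in thin layers along the borders. For population means this adds the term $(nh^{1+1/s})^{-s/(2s+1)}$ to $N^{-1/2}$. To attain it we estimate log densities at boundary points with bandwidths so small that the window may usually be empty.

Third, if $n/J\to0$ the occupied strata form small islands, and a trend can hide between them. No estimator then improves on $n^{-(s-1)/d}$ by a power of $n$. This barrier disappears once $n/J$ exceeds a large constant, even though a positive fraction of the strata may still be empty. For $d=5$ and $s=2$, the mean has minimax rate $n^{-7/25}$ when $J$ is a small multiple of $n$, and $n^{-1/5+o(1)}$ when $J\asymp n\log\log n$.

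Section~\ref{sec:est} describes the estimators and section~\ref{sec:limit} states the results. Sections~\ref{sec:comp} and~\ref{sec:app} discuss their consequences, including an extension to irregular strata. All proofs are in the appendix.

\section{Estimator}\label{sec:est}

Fix $s>1$, $\Lambda>0$ and $W>1$, and let $S$ be the largest integer less than $s$. The norm $\|\cdot\|_{C^s}$ is the largest supremum norm of a derivative of order at most $S$, plus the largest $(s-S)$--H\"older constant of a derivative of order $S$. The model consists of all pairs $(f,w)$ in \eqref{eq:model} with
\[
\|L\|_{C^s}\le\Lambda,\qquad \max w/\min w\le W .
\]
The number $1/h\ge2$ is an integer. We write
\[
m=n/J,\qquad N=nh^2,\qquad \ell_n=(\log n/n)^{1/d},
\]
and use $\|\cdot\|$ and $\ip\cdot\cdot$ for the $L^2$ norm and inner product. Constants, including those in $\lesssim$, never depend on $n$ or $J$. The estimators use $s,\Lambda,W$.

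We draw a Poisson$(n/2)$ number of observations and divide them at random into three parts. This yields three independent Poisson samples with intensity $nq/6$. The data run out with probability at most $e^{-cn}$, which is negligible because we truncate all final estimates to known bounds. Each derivative estimator below uses one Poisson sample.

Our first derivative estimator uses the interiors of the strata. On each stratum let $g=\prod_{i=1}^d4u_i(1-u_i)$, where $u\in[0,1]^d$ is the relative position in the stratum. For any smooth $\varphi$ and any union $B$ of strata, integration by parts gives
\begin{equation}\label{eq:parts}
\int_B g\varphi\,(\partial_iL)\,q=-\int_B\partial_i(g\varphi)\,q ,
\end{equation}
whatever the weights. Within blocks of side about $h+\ell_n$ we replace $\partial_iL$ by a polynomial and solve the sample analog of \eqref{eq:parts}, using a nearly unbiased matrix inverse. We call the result $\hat\Gamma$ the \emph{interior estimator}.

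\begin{ex}
Let $d=1$ and $\varphi=1$. For small $h$, the sample analog of \eqref{eq:parts} estimates $L'$ by about $12/h^2$ times the average displacement of the observations from the midpoints of their strata. With $\nu$ observations its variance is about $12/(\nu h^2)$. This is the source of $N$.
\end{ex}

Our second estimator uses the borders. Let $U$ be the step function whose value $U_Q$ on stratum $Q$ is the logarithm of the average of $f$ over $Q$. Thus $h^de^{U_Q}$ is the population share of $Q$. For a face $F$ of $Q$, let $p_{QF}$ be the density of $\operatorname{dist}(\bx_1,F)/h$ given $\bx_1\in Q$. It does not depend on $w$, and $p_{QF}(0)$ is the average of $f$ over $F$ divided by $e^{U_Q}$. For an edge $e=(Q,Q')$, that is, a pair of strata with common face $F$, we therefore have
\begin{equation}\label{eq:face}
(DU)_e:=\frac{U_{Q'}-U_Q}{h}=\frac{\log p_{QF}(0)-\log p_{Q'F}(0)}{h}.
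\end{equation}
We estimate the two boundary log densities with bandwidth $t$ and route around strata that have too few observations. We call the result $\hat\Gamma_t$ the \emph{border estimator}. Edge functions have the inner product $\ip{V}{V'}=h^d\sum_eV_eV'_e$.

Both estimators are integrated in the same way. In the interior case let $D=\nabla$, and let $\chi_k$, $k\in\mathbb N_0^d$, be the normalized functions $\prod_i\cos(\pi k_ix_i)$. In the border case let $D$ be as in \eqref{eq:face}, evaluate the cosines at the midpoints of the strata, and require $k_i<1/h$. In either case the $\chi_k$ form an orthonormal basis and $\ip{Du}{D\chi_k}=\lambda_k\ip{u}{\chi_k}$, with $\lambda_k\asymp|k|^2$. Hence
\[
\I\Gamma=\sum_{k\ne0}\lambda_k^{-1}\ip{\Gamma}{D\chi_k}\chi_k
\qquad\text{satisfies}\qquad \I Du=u-\textstyle\int u .
\]
For $K=1,2,4,\dots$ let $\Pi_K$ project on the frequencies $K\le|k|_\infty<2K$, and let $\Pi_{\ge K}$ project on $|k|_\infty\ge K$. We estimate $L-\int L$ and $U-\int U$ by
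\begin{equation}\label{eq:hat}
\hat L=P\I\hat\Gamma,\qquad
\hat U=P\Big(\sum_{K<K_*}\Pi_K\I\hat\Gamma_{t_K}+\Pi_{\ge K_*}\I\hat\Gamma_{t_{K_*}}\Big),\qquad
t_K=\min\Big\{1,\Big(\frac{K^d}{nh^{2s}}\Big)^{\frac1{2s+1}}\Big\},
\end{equation}
where $P$ is a piecewise polynomial projection at a resolution $K_*$ given in the appendix. Low frequencies average over more borders, so they get smaller bandwidths. Densities are obtained by exponentiating and normalizing, and means by a further one--step correction.

\begin{ex}
Let $d=5$, $s=2$, and let $m$ be a large constant. Then $t_1\asymp n^{-1/25}$, and the expected number $mt_1$ of observations in a window tends to zero. Taking the logarithm of a density estimate is then of no use. Lemma~\ref{lem:log} provides an estimator of $\log p_{QF}(0)$ that still has the bias and variance of a linear one.
\end{ex}

\section{Limit results}\label{sec:limit}

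\subsection{Derivatives of $L$}

We say that an estimator of $Du$ has \emph{accuracy} $(\beta,\sigma)$ if its error can be written as $b+\zeta$, where
\[
\E\|b\|^2\lesssim\beta^2,\qquad \E\ip V\zeta^2\lesssim\sigma^2\|V\|^2\quad\text{for every nonrandom }V .
\]

\begin{thm}\label{thm:der}
There are constants $C_0,C_1$ such that the following hold uniformly over the model, for all sufficiently large $n$ and all $J$.
\begin{enumerate}
\item[(i)] $\hat\Gamma$ estimates $\nabla L$ with accuracy $\big((h+\ell_n)^{s-1},N^{-1/2}\big)$.
\item[(ii)] Suppose that $m\ge C_1\log n$, or that $d\ge2$ and $m\ge C_0$. There is a random step function $U'$ with
\[
\E\|U'-U\|^2\lesssim n^{-2}+h^{2s}\one(m<C_1\log n)
\]
such that $\hat\Gamma_t$ estimates $DU'$ with accuracy $\big(h^{s-1}t^s,(Nt)^{-1/2}\big)$ for every $t\in[n^{-1/(2s+1)},1]$.
\end{enumerate}
\end{thm}

\subsection{Density}

Let $\Risk_f=\inf_{\hat f}\sup_{(f,w)}(\E\|\hat f-f\|^2)^{1/2}$, where the infimum is over all estimators. Define
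\[
\rho=N^{-1/2}+\big(nh^{1+1/s}\big)^{-s/(2s+1)},\qquad
r=\begin{cases}
\rho,&d=1,\\
n^{-s/(2s+2)}+\rho+(\log N/N)^{1/2},&d=2,\\
n^{-s/(2s+d)}+N^{-s/(2s+d-2)},&d\ge3 .
\end{cases}
\]
The second term of $\rho$ is the larger one exactly when $nh^{2s}>1$.

\begin{thm}\label{thm:f}
Let $s>1$ and $d\ge1$. If $N<2$ then $\Risk_f\gtrsim1$. If $N\ge2$ then:
\begin{enumerate}
\item[(i)] $r\lesssim\Risk_f\lesssim r+\ell_n^{s-1}$.
\item[(ii)] If $n\ge C_0J$ or $d<2s$, then $\Risk_f\asymp r$.
\item[(iii)] Along any sequence with $n\to\infty$ and $n/J\to0$, we have $\Risk_f\ge n^{-(s-1)/d-o(1)}$. The upper bound in (i) is then sharp up to a factor $n^{o(1)}$.
\end{enumerate}
\end{thm}

\subsection{Population means}

Let $\psi$ be a known bounded measurable function and let $\theta=\int\psi f$. Moments and values of the distribution function are examples. Let $\Risk_\psi=\inf_{\hat\theta}\sup_{(f,w)}\E|\hat\theta-\theta|$. Constants may now depend on $\psi$.

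\begin{thm}\label{thm:mean}
Let $s>1$, $d\le2s+2$ and $N\ge2$. Suppose that $\psi$ is not almost everywhere constant and that $J$ exceeds a number that depends only on $\psi$. Then (i)--(iii) of theorem~\ref{thm:f} hold with $\Risk_\psi$ and $\rho$ in place of $\Risk_f$ and $r$.
\end{thm}

The condition $d\le2s+2$ is used only for the upper bounds, and it always holds if $d\le4$. The condition on $J$ is used only for the lower bound, and it is not needed for $\psi(x)=x_1$.

\section{Asymptotic comparisons}\label{sec:comp}

\subsection{Known weights}

With known weights the density has minimax rate $n^{-s/(2s+d)}$. Theorem~\ref{thm:f} gives the following necessary and sufficient conditions.
\begin{center}
\begin{tabular}{lcc}
\hline
 & same rate as with known weights & consistent estimation\\
\hline
$d=1$ & $J=O(1)$ & $J=o(n^{1/2})$\\
$d=2$ & $J=O(n^{s/(s+1)^2})$ & $J=o(n)$\\
$d\ge3$ & $J=O(n^{d/(2s+d)})$ & $J=o(n^{d/2})$\\
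\hline
\end{tabular}
\end{center}
For $d\ge3$, every window of an optimal kernel estimator can thus have its own unknown weight at no cost in rate. Means are always affected, since $\rho\ge n^{-s/(2s+1)}$.

\subsection{Sparse strata}

Let $2s<d\le2s+2$. If $J\asymp n$ and $n\ge C_0J$, then
\[
\Risk_\psi\asymp n^{-\frac{s-1}d-\frac{s(d-2s)}{d(2s+1)}} .
\]
If $J/n\to\infty$, however slowly, the second term in the exponent is lost. The rate for the density has a jump of the same kind whenever $d>2+2s(s-1)$.

\begin{ex}
Let $d=5$, $s=2$ and $J\asymp n^a$. Then $\Risk_\psi=n^{-\alpha+o(1)}$, where
\[
\alpha=\begin{cases}(10-3a)/25,&0<a<1,\\ 1/5,&1<a\le3/2,\\ (5-2a)/10,&3/2\le a<5/2.\end{cases}
\]
The exponent falls from $7/25$ to $1/5$ at $a=1$, and then stays there until $J$ reaches $n^{3/2}$.
\end{ex}

The jump is a counterpart of the connectivity condition of Vardi (1985). Here two strata are linked when they touch and both contain data. For large $m$ most strata belong to one linked cluster, along which \eqref{eq:face} can be summed exactly. For small $m$ any path must cross gaps of width about $n^{-1/d}$. Each gap permits an error $n^{-s/d}$, and there are $n^{1/d}$ gaps to cross. The difficulty in the lower bound is that $f$ must be chosen before the gaps are known. Lemma~\ref{lem:sparse} shows that random weights can anticipate them.

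\section{Applications}\label{sec:app}

\subsection{Surveys without population totals}

Suppose that a bounded outcome is recorded with each $\bx_i$ and that selection depends only on the stratum. Post--stratification would weight the stratum averages of the outcome by census shares. If $d\le2s+2$ and $m\ge C_1\log n$, the population mean of the outcome can be estimated at rate $\rho$ without a census. No smoothness of the regression function is needed: in the proof of theorem~\ref{thm:mean}, take $\hat\psi$ to be the stratum averages of the outcome.

\subsection{Selection at cutoffs}

Models of publication bias often let the probability of publication jump at critical values of a test statistic (Andrews and Kasy, 2019). Suppose that, on a bounded interval with $J-1$ equally spaced cutoffs, one relies only on the smoothness of the latent density. The best possible error is then of order $(J^{s+1}/n^s)^{1/(2s+1)}+J/\sqrt n$, for $J\lesssim\sqrt n$.

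\subsection{Geographic strata}

Administrative regions are not cubes. When the strata are small, their shape does not matter.

\begin{thm}\label{thm:irr}
Replace the grid by any known measurable partition of $[0,1]^d$ in which each stratum has diameter at most $h/c_0$ and contains an axis--parallel cube of side $c_0h$, for a fixed $c_0>0$. If $s>\max(1,d/2)$, $nh^{2s}\le1$ and $N\ge2$, then $\Risk_f\asymp r$. Moreover $\Risk_\psi\asymp N^{-1/2}$ for every bounded $\psi$ that is not almost everywhere constant.
\end{thm}

\section{Conclusion}

A smooth density can be recovered from disjoint strata with unknown and comparable weights by estimating the derivatives of its logarithm first. The minimax error is governed by the slopes within strata, the layers along their borders, and the connectivity of the occupied strata.

Three questions remain open. If $d\ge2s$ and $n/J$ tends to a positive constant below $C_0$, our bounds need not match. We have not determined the rate for means when $d>2s+2$. And our estimators do not adapt to unknown smoothness.

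\appendix
\section{Proofs}

\subsection{Definitions}

Uniformly over the model, $\|f\|_{C^s}\lesssim1$, and $f$ and $q$ lie between known positive constants. For upper bounds on the risks we may take $n$ large, because the losses are bounded and $r,\rho\gtrsim n^{-1/2}$. A step function is a function that is constant on each stratum, and $[x]$ is the midpoint of the stratum containing $x$. We write $\rho_2$ for the second term of $\rho$, so that
\[
\rho_2^2=N^{-1}(nh^{2s})^{1/(2s+1)} .
\]

We use one result from percolation theory, a consequence of the surface order bound of Deuschel and Pisztora (1996).
\begin{quote}
(DP) For $d\ge2$ and $\delta>0$ there are $p_0<1$ and $c,C>0$ with the following property. If the sites of $\{1,\dots,R\}^d$ are open independently with probability $p_0$, then with probability at least $1-Ce^{-cR}$ some nearest--neighbor cluster of open sites has at least $(1-\delta)R^d$ elements.
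\end{quote}
The event is increasing, so the bound also holds if the probabilities vary and are at least $p_0$.

\subsection{Estimation of derivatives}

\subsubsection{Interiors}

\begin{proof}[Proof of theorem~\ref{thm:der}(i)]
We allow any partition as in theorem~\ref{thm:irr}. In that case $g$ is built on the inscribed cubes and is zero elsewhere. Let $\ell$ be the smallest reciprocal of an integer with $\ell\ge\min\{1,C_2(h+\ell_n)\}$, where $C_2$ is large. Divide $[0,1]^d$ into cubic blocks of side $\ell$.

Fix a block and set $g=0$ on strata not contained in it. Let $\varphi$ be the vector of monomials of degree at most $S-1$ in the relative position within the block, and put
\[
G=\ell^{-d}\int g\varphi\varphi^\top q,\qquad y_i=-\ell^{-d}\int\partial_i(g\varphi)q .
\]
Every stratum that meets the concentric block of side $\ell/2$ is contained in the block. Hence $g\gtrsim1$ on a fixed fraction of the block. By compactness, the relative measure of the set where a polynomial $\varphi^\top\beta$ with $|\beta|=1$ is smaller than $\epsilon$ in absolute value tends to zero with $\epsilon$, uniformly in $\beta$. So the eigenvalues of $G$ lie between positive constants, which do not depend on $C_2$.

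Taylor's theorem gives $\partial_iL=\varphi^\top\beta_i+O(\ell^{s-1})$ on the block. By \eqref{eq:parts}, $|y_i|\lesssim1$ and $y_i=G\beta_i+O(\ell^{s-1})$. Therefore
\begin{equation}\label{eq:pop}
\varphi^\top G^{-1}y_i=\partial_iL+O(\ell^{s-1}).
\end{equation}

We invert $G$ by a Neumann series with independent factors, as in Agarwal, Bullins and Hazan (2017). Choose constants $\omega,c>0$ with $\|I-\omega G\|\le1-2c$. Let $T=\lceil C\log(2/\ell)\rceil$, with $C$ such that $(1-2c)^T\le\ell^{s-1}$. Then $T\lesssim\min(\log n,h^{-2})$. Thin the Poisson sample into two halves. Use one for the unbiased sample analog $\hat y_i$. Thin the other into $T$ parts, which give independent unbiased analogs $\hat G_1,\dots,\hat G_T$. Then
\[
\E|\hat y_i-y_i|^2\lesssim\frac1{n\ell^dh^2},\qquad \E\|\hat G_j-G\|^2\lesssim\frac T{n\ell^d}.
\]
For large $C_2$ and $n$, the second bound gives $\E\|I-\omega\hat G_j\|^2\le(1-c)^2$. On the block define
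\[
\hat H=\omega\sum_{j=0}^T\prod_{l=1}^j(I-\omega\hat G_l),\qquad \hat\Gamma_i=\varphi^\top\hat H\hat y_i .
\]
By independence, $\|\E\hat H-G^{-1}\|\lesssim\ell^{s-1}$ and $\E\|\hat H\|^2\lesssim1$. With \eqref{eq:pop}, this shows that the bias of $\hat\Gamma$ is $O(\ell^{s-1})$ everywhere.

Replacing one factor at a time by its mean shows that the $j$--th product has standard deviation $\lesssim j(1-c)^{j-1}\{T/(n\ell^d)\}^{1/2}$. So $\E\|\hat H-\E\hat H\|^2\lesssim T/(n\ell^d)$, and $\hat H\hat y_i$ has variance $\lesssim1/(N\ell^d)$. The blocks $B$ are independent, so the Cauchy--Schwarz inequality gives
\[
\Var\ip V{\hat\Gamma}\lesssim\sum_B\frac{\ell^d\int_B|V|^2}{N\ell^d}=\frac{\|V\|^2}N .\qedhere
\]
\end{proof}

\subsubsection{Borders}

Let $k_0=\lceil3(d+s)\rceil$. The truncation of products in the next proof is of the kind used by Robins et al.\ (2008).

\begin{lem}\label{lem:log}
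Let $m\ge1$ and $n^{-1/(2s+1)}\le t\le1$. From $\nu\ge k_0$ i.i.d.\ draws from $p=p_{QF}$, with $\nu\gtrsim m$, one can estimate $\log p(0)$ with bias $\lesssim(ht)^s$ and variance $\lesssim1/(mt)$.
\end{lem}
\begin{proof}
We have $|p-1|\lesssim h$ and $e^{-2\Lambda}\le p\le e^{2\Lambda}$, and the H\"older constant of $p^{(S)}$ is $\lesssim h^s$. Take a bounded kernel on $[0,1]$ with integral one and vanishing moments of orders $1,\dots,S$. The resulting estimator $\hat p(\tau)$ of $p(0)$, with bandwidth $\tau\le1$, has bias $\lesssim(h\tau)^s$ and variance $\lesssim1/(m\tau)$.

Suppose first that $h^{d+s}\ge n^{-1/3}$. Truncate $\hat p(t)$ to $[e^{-2\Lambda}/2,2e^{2\Lambda}]$ and take the logarithm. This map is Lipschitz and differs from its linearization at $p(0)$ by at most a constant times the squared error. The variance is thus $\lesssim1/(mt)$ and the bias is $\lesssim(ht)^s+1/(mt)$. The second term is dominated by the first, since
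\[
mt(ht)^s=nh^{d+s}t^{s+1}\ge n^{2/3-(s+1)/(2s+1)}\ge1 .
\]

Now suppose that $h^{d+s}<n^{-1/3}$, and put $z=p(0)-1$. Since $h^{k_0}\le h^sn^{-1/2}\le(ht)^s$,
\[
\log p(0)=\sum_{k=1}^{k_0}\frac{(-1)^{k+1}z^k}k+O\{(ht)^s\}.
\]
It suffices to estimate each $z^k$. Split the draws into $k_0$ groups of nearly equal size. In group $l$ let $Z^l_0=\hat p(1)-1$ and $Z^l_j=\hat p(2^{-j})-\hat p(2^{1-j})$ for $j\ge1$. Then
\[
\sum_{j\ge0}\E Z^l_j=z,\qquad |\E Z_0^l|\lesssim1,\qquad |\E Z_j^l|\lesssim h^s2^{-js}\ \ (j\ge1),\qquad \Var Z^l_j\lesssim2^j/m .
\]
We estimate $z^k$ by the sum of $\prod_{l\le k}Z^l_{j_l}$ over the following $j\in\mathbb N_0^k$, where $|j|=\sum_lj_l$. If at most one entry of $j$ is nonzero, we require $2^{-|j|}\ge t$. Otherwise we require $2^{-|j|}\ge t/\sqrt h$.

The bias is minus the sum of the expectations of the omitted products. Those of the first kind contribute $O\{(ht)^s\}$. Those of the second kind contribute
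\[
O\{h^{2s}(t/\sqrt h)^s(\log n)^k\}=O\{(ht)^s\},
\]
because $h$ is polynomially small in $n$. Each product has variance $\lesssim2^{|j|}/m$. The standard deviations of the retained products therefore add up to at most a constant times $(mt)^{-1/2}\{1+h^{1/4}(\log n)^k\}\lesssim(mt)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:der}(ii)]
The counts in the strata are independent Poisson variables with means at least $2cm$. Call a stratum \emph{good} if its count is at least $cm$. For $C_0$ large, $cm\ge k_0$, and a stratum fails to be good with probability at most $e^{-c'm}$. Call an edge good if both its strata are good.

Given the counts, lemma~\ref{lem:log} and \eqref{eq:face} provide on each good edge an estimator $\hat\gamma_e$ of $(DU)_e$, with bias $\lesssim h^{s-1}t^s$ and variance $\lesssim1/(h^2mt)$. Set $\hat\gamma_e=0$ on the other edges. Estimators on edges without a common stratum are conditionally independent. Thus
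\begin{equation}\label{eq:condvar}
\Var\big(\ip V{\hat\gamma}\mid\text{counts}\big)\lesssim\|V\|^2/(Nt)
\end{equation}
for every $V$ that depends only on the counts.

If $m\ge C_1\log n$ with $C_1=3/c'$, all strata are good with probability at least $1-n^{-2}$. On this event take $U'=U$ and $\hat\Gamma_t=\hat\gamma$. Off it, set both to zero. This proves the claim in that case.

Now let $d\ge2$ and $C_0\le m<C_1\log n$, so that $h\lesssim\ell_n$. Measure distances between strata in grid steps, in the maximum norm. Put $\delta=(4S+4)^{-d}$. Call a cube of strata \emph{rich} if it contains a face--connected cluster of good strata that fills a fraction $1-\delta$ of it. This \emph{main cluster} is unique. For $C_0$ large, (DP) applies. If the whole grid is not rich, which has probability $O(e^{-c/h})=O(n^{-2})$, set $U'$, $\hat\Gamma_t$ and all coefficients below to zero. Assume from now on that it is rich.

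Let $R$ range over the powers of four that are at least $S+1$. Fix a cube $\mathcal B(Q,R)$ of side $\min(2R+1,1/h)$ in the grid that contains all strata within distance $R$ of $Q$. Let $R_Q$ be the least $R$ such that $\mathcal B(Q,R')$ is rich for all $R'\ge R$. By (DP), $R_Q$ has an exponential tail, uniformly in $Q$.

If $Q'$ equals or adjoins $Q$, then $\mathcal B(Q',R)\subset\mathcal B(Q,4R)$, and the ratio of the volumes is at most $4^d$. If both cubes are rich, their main clusters meet, since $1-\delta>4^d\delta$. The main cluster of the larger cube then contains that of the smaller.

The cube $\mathcal B(Q,R_Q)$ contains more disjoint subcubes of side $S+1$ than it has strata outside its main cluster. So the main cluster contains such a subcube $T_Q$. Define $U'_Q$ by tensor product Lagrange extrapolation of $U$ from the midpoints of $T_Q$ to the midpoint of $Q$. The coefficients sum to one and are $O(R_Q^{dS})$. The values of $U$ are those of $x\mapsto\log\int_{[-1/2,1/2]^d}f(x+hu)\,du$ at the midpoints, and this function has bounded $C^s$ norm. Hence $|U'_Q-U_Q|\lesssim R_Q^{dS+s}h^s$, which gives the bound on $\E\|U'-U\|^2$.

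For $e=(Q,Q')$ let $R_e=\max(R_Q,R_{Q'})$. By the nesting just shown, $T_Q$ and $T_{Q'}$ both lie in the main cluster of $\mathcal B(Q,4R_e)$. Now $U'_{Q'}-U'_Q$ is a combination of boundedly many differences of $U$ between strata of that cluster. Writing each difference as a sum along a self--avoiding path in the cluster, we get
\[
(DU')_e=\sum_{e'\text{ good}}M_{ee'}(DU)_{e'},\qquad |M_{ee'}|\lesssim R_e^{dS}\,\one\{\operatorname{dist}(e,e')\le9R_e\}.
\]
The matrix $M$ depends only on the counts, and $(\E M_{ee'}^2)^{1/2}\lesssim e^{-c\operatorname{dist}(e,e')}$. Set $\hat\Gamma_t=M\hat\gamma$. Let $b$ be its conditional bias for $DU'$, and let $\zeta$ be the rest of its error. Minkowski's inequality gives $\E b_e^2\lesssim(h^{s-1}t^s)^2$. Minkowski's and Young's inequalities give $\E\|M^\top V\|^2\lesssim\|V\|^2$ for nonrandom $V$. Apply \eqref{eq:condvar} to $M^\top V$.
\end{proof}

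\subsection{Estimation of $f$ and $\theta$}

\begin{lem}\label{lem:int}
Suppose that $\tilde\Gamma$ estimates $Du$ with accuracy $(\beta,\sigma)$. If $P$ is a nonrandom orthogonal projection of rank $\lesssim K^d$, then
\[
\E\|P\Pi_{\ge K}\I(\tilde\Gamma-Du)\|^2\lesssim K^{-2}(\beta^2+K^d\sigma^2).
\]
If $a$ is a nonrandom bounded function, then $\E|\ip a{\I(\tilde\Gamma-Du)}|\lesssim\|a\|(\beta+\sigma)$.
\end{lem}
\begin{proof}
The $D\chi_k/\sqrt{\lambda_k}$ are orthonormal, so $\Pi_{\ge K}\I$ has norm $\lesssim1/K$. This bounds the contribution of $b$. For $\zeta$, apply the definition of accuracy to each of the $O(K^d)$ right singular vectors of $P\Pi_{\ge K}\I$. For the last claim take $V=\I^*a$.
\end{proof}

\begin{proof}[Proof of the upper bounds in theorem~\ref{thm:f}]
Let $K_\circ=N^{1/(2s+d-2)}$.

\emph{Interior estimator.} Take a dyadic $K_*\asymp K_\circ$, and let $P$ project on piecewise polynomials of degree $S$ on $K_*^d$ equal cubes. Apply lemma~\ref{lem:int} to each of the mutually orthogonal bands $K<K_*$, and once more to $P\Pi_{\ge K_*}$. This gives
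\begin{equation}\label{eq:intrisk}
\E\Big\|\hat L-\Big(L-\int L\Big)\Big\|^2\lesssim K_\circ^{-2s}+(h+\ell_n)^{2s-2}+\sum_{K\le K_*}\frac{K^{d-2}}N\lesssim r^2+(h+\ell_n)^{2s-2}.
\end{equation}
Truncate $\hat L$ to $[-2\Lambda,2\Lambda]$ and let $\hat f=e^{\hat L}/\int e^{\hat L}$. The bound \eqref{eq:intrisk} then holds for $\hat f-f$ and for $\log\hat f-L$.

If $m<C_1\log n$ then $h\lesssim\ell_n$, so $\Risk_f\lesssim r+\ell_n^{s-1}$. If in addition $d<2s$, then
\begin{equation}\label{eq:negl}
\ell_n^{s-1}\lesssim\ell_n^s/h\lesssim N^{-1/2}\lesssim\min(r,\rho).
\end{equation}
This includes $d=1$. It remains to prove $\Risk_f\lesssim r$ under the conditions of theorem~\ref{thm:der}(ii).

\emph{Border estimator.} Take a dyadic $K_*\asymp\min(K_\circ,1/h)$ with $K_*\le1/h$. If $K_\circ\ge1/h$, let $P$ be the identity on step functions. Otherwise divide the grid into $K_*^d$ rectangles of diameter $\lesssim1/K_*$, and let $P$ project on step functions that are polynomials of degree $S$ in $[x]$ on each rectangle. Then $\|U-PU\|\lesssim K_\circ^{-s}\lesssim r$. Also $\E\|U'-U\|^2\lesssim n^{-2}+\ell_n^{2s}\lesssim r^2$.

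The choice of $t_K$ ensures that $\beta^2\le K^d\sigma^2$ in lemma~\ref{lem:int}. Hence
\[
\E\Big\|\hat U-\Big(U-\int U\Big)\Big\|^2\lesssim r^2+\sum_{K\le K_*}v_K,\qquad
v_K=\frac{K^{d-2}}{Nt_K}\asymp\frac{K^{d-2}}N+K^{\frac{2sd}{2s+1}-2}\rho_2^2 .
\]
For $d=1$ both exponents of $K$ are negative, and the sum is $\lesssim\rho^2$. For $d=2$ the first is zero and the second is negative, and the sum is $\lesssim\log N/N+\rho^2$. For $d\ge3$ both are positive, because $s>1$, and the sum is $\lesssim v_{K_*}$. There are then two cases. If $K_\circ<1/h$, we have $K_\circ^d=NK_\circ^{2-2s}\ge nh^{2s}$, so $t_{K_*}\asymp1$ and $v_{K_*}\asymp K_\circ^{-2s}$. If $K_\circ\ge1/h$, we have $h\ge n^{-1/(2s+d)}$, so
\[
v_{K_*}\asymp(nh^d)^{-1}+(nh^{d-1})^{-2s/(2s+1)}\lesssim n^{-2s/(2s+d)} .
\]
In every case the sum is $\lesssim r^2$. Truncate $\hat U$ to $[-2\Lambda,2\Lambda]$ and let $\hat\pi=e^{\hat U}/\int e^{\hat U}$. Since $\int e^U=1$,
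\begin{equation}\label{eq:pi}
\E\|\hat\pi-e^U\|^2+\E\|\log\hat\pi-U\|^2\lesssim r^2 .
\end{equation}

\emph{From shares to the density.} Suppose that $h>n^{-1/(2s+d)}$. Subdivide the strata into cubes of side $\asymp n^{-1/(2s+d)}$. Let $\hat q$ be the usual projection estimator on piecewise polynomials of degree $S$, truncated to the known bounds for $q$. As $q$ has bounded $C^s$ norm on each stratum, $\E\|\hat q-q\|^2\lesssim n^{-2s/(2s+d)}$. With bars denoting stratum averages, $f=e^Uq/\bar q$. So $\hat f=\hat\pi\hat q/\bar{\hat q}$ has risk $\lesssim r$.

Suppose instead that $h\le n^{-1/(2s+d)}$. Divide the grid into rectangles with between $S+1$ and $2S+1$ strata per side. Let $\mathcal E$ map a step function to the piecewise polynomial of degree $S$ whose stratum averages fit it best in least squares. The fit is unique: if a polynomial has zero averages on a rectangle, its moving average vanishes on a grid of side $S+1$, so it is zero. There are finitely many shapes of rectangle, so $\mathcal E$ and $\mathcal E^*$ are uniformly bounded in $L^2$ and in $L^\infty$. Taylor's theorem gives
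\begin{equation}\label{eq:rec}
\|\mathcal Ee^U-f\|_\infty\lesssim h^s .
\end{equation}
So $\hat f=\mathcal E\hat\pi$ has risk $\lesssim r+h^s\lesssim r$.
\end{proof}

\begin{proof}[Proof of the upper bounds in theorem~\ref{thm:mean}]
Since $d\le2s+2$, we have $n^{-2s/(2s+d)}\le n^{-s/(2s+1)}\le\rho$ and $N^{-2s/(2s+d-2)}\le N^{-1/2}$. Hence $r^2\lesssim\rho$.

Take the interior estimator $\hat f$ from one Poisson sample and $\hat\Gamma$ from another. Put
\begin{equation}\label{eq:onestep}
\tilde\theta=\ip\psi{\hat f},\qquad a=(\psi-\tilde\theta)\hat f,\qquad \hat\theta=\tilde\theta+\ip a{\I\hat\Gamma-\log\hat f}.
\end{equation}
The function $a$ is bounded and has integral zero. Therefore
\[
\theta-\tilde\theta=\ip a{e^{L-\log\hat f}}=\ip a{L-\log\hat f}+O(\|L-\log\hat f\|^2),
\]
and $\hat\theta-\theta=\ip a{\I(\hat\Gamma-\nabla L)}+O(\|L-\log\hat f\|^2)$. Lemma~\ref{lem:int}, applied given $\hat f$, and \eqref{eq:intrisk} yield
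\begin{equation}\label{eq:intmean}
\E|\hat\theta-\theta|\lesssim\rho+(h+\ell_n)^{s-1}.
\end{equation}
In view of \eqref{eq:negl}, it again remains to treat the cases of theorem~\ref{thm:der}(ii).

We first find a bounded step function $\hat\psi$ with $\E|\ip{\hat\psi}{e^U}-\theta|\lesssim\rho$. If $m\ge C_1\log n$, use the stratum averages of $\psi(\bx_i)$ in the third sample, and zero in empty strata. Given counts that are all good, $\ip{\hat\psi}{e^U}$ is unbiased for $\theta$ with variance $\lesssim1/n$. If $m<C_1\log n$, take $\hat\psi=\mathcal E^*\psi$. By \eqref{eq:rec} the error is $O(h^s)$. In this case $h^s\lesssim\rho_2$, because $nh^{2s+2+1/s}\le mh^{1/s}\lesssim1$.

Now use \eqref{eq:onestep} with $(\hat\psi,\hat\pi,\hat\Gamma_{t_1})$ in place of $(\psi,\hat f,\hat\Gamma)$. The same expansion gives
\[
\hat\theta-\ip{\hat\psi}{e^U}=\ip a{\I(\hat\Gamma_{t_1}-DU')}+\ip a{U'-U}+O(\|U-\log\hat\pi\|^2).
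\]
The first term has absolute mean $\lesssim\sqrt{v_1}\asymp\rho$ by lemma~\ref{lem:int}. The other two have absolute mean $\lesssim\rho$ by theorem~\ref{thm:der}(ii) and \eqref{eq:pi}.
\end{proof}

\subsection{Lower bounds}

If $u$ has small $C^s$ norm and $u^\circ$ is a step function with small supremum norm, then $f\propto e^u$ and $w=e^{-u^\circ}$ belong to the model, and $q\propto e^{u-u^\circ}$. For uniformly bounded $v,v'$, the Kullback--Leibler divergence between the densities proportional to $e^v$ and $e^{v'}$ is $\lesssim\|v-v'\|^2$. This follows by differentiating the log normalizing constant twice along the segment from $v$ to $v'$. With covariances taken under the uniform distribution,
\begin{equation}\label{eq:cov}
\theta=\int\psi+\Cov(\psi,u)+O(\|u\|_\infty^2).
\end{equation}
Fix a polynomial $\Phi$ with $\Cov(\psi,\Phi)\ne0$. Every lower bound for $\psi(x)=x_1$ is also one for $\Risk_f$. We use Le Cam's and Assouad's methods in their standard forms (Tsybakov, 2009, chapter 2).

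\subsubsection{Slopes and layers}

\begin{lem}\label{lem:two}
We have $\Risk_\psi\gtrsim\min(1,N^{-1/2})$. If $nh^{2s}>1$, and either $J$ is large enough or $\psi(x)=x_1$, then $\Risk_\psi\gtrsim\rho_2$.
\end{lem}
\begin{proof}
In both parts we compare with $f=w=1$. For the first, let $u=\epsilon\Phi$ with $\epsilon=c\min(1,N^{-1/2})$, and let $u^\circ$ consist of its stratum averages. Then $n\|u-u^\circ\|^2\lesssim c^2$, and by \eqref{eq:cov} $\theta$ moves by $\gtrsim\epsilon$.

For the second, let $t=t_1<1$. Take a smooth nondecreasing staircase $\varsigma$ on $[0,1]$ that equals the midpoint of the current interval, except within $ht/2$ of an interior cutoff. We can arrange that $|\varsigma(x)-x|\le h$ and $|\varsigma^{(j)}|\lesssim h(ht)^{-j}$ for $1\le j\le S+1$. Put
\[
u(x)=\epsilon\Phi\{\varsigma(x_1),\dots,\varsigma(x_d)\},\qquad u^\circ(x)=\epsilon\Phi([x]),\qquad \epsilon=ch^{s-1}t^s=c\rho_2 .
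\]
The chain rule and interpolation between orders $S$ and $S+1$ give $\|u\|_{C^s}\lesssim\epsilon h(ht)^{-s}=c$. The difference $u-u^\circ$ is $O(\epsilon h)$ and vanishes outside a set of measure $O(t)$. So $n\|u-u^\circ\|^2\lesssim n\epsilon^2h^2t=c^2$.

Finally, $\Cov(\psi,u)=\epsilon\{\Cov(\psi,\Phi)+O(h)\}$, which suffices for large $J$. For $\psi=\Phi=x_1$ the covariance is $\gtrsim\epsilon$ for all $J$, because $\varsigma$ is monotone, $\varsigma(1/8)\le3/8$ and $\varsigma(7/8)\ge5/8$.
\end{proof}

\begin{lem}\label{lem:assouad}
If $N\ge2$ then $\Risk_f\gtrsim r$.
\end{lem}
\begin{proof}
Lemma~\ref{lem:two} gives $\Risk_f\gtrsim\rho$. This settles $d=1$ and the case of bounded $N$. Otherwise take compactly supported orthonormal wavelets $\Psi_{Kj}$ of class $C^{S+1}$ with integral zero. At each dyadic scale $K$ above a constant $K_1$, there are $\asymp K^d$ of them supported in the unit cube. For signs $\omega_{Kj}$ let
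\[
u=\sum_{K_1\le K\le K_\circ}\ \sum_j\omega_{Kj}\frac c{K\sqrt N}\Psi_{Kj},
\]
and let $u^\circ$ consist of its stratum averages. Then $\|u\|_{C^s}\lesssim cK_\circ^{s+d/2-1}/\sqrt N=c$.

A wavelet differs from its stratum averages by $\lesssim hK$ in $L^2$. This follows from its Lipschitz constant and support if $hK\le1$, and it is trivial otherwise. Changing one sign therefore gives a divergence $\lesssim c^2$ for the whole sample.

An estimator of $f$ can be truncated to $[e^{-\Lambda},e^\Lambda]$, and its logarithm then estimates the wavelet coefficients of $u$ with comparable error. Assouad's lemma gives
\[
\Risk_f^2\gtrsim\sum_{K_1\le K\le K_\circ}K^{d-2}/N .
\]
This is of order $\log N/N$ for $d=2$, and $N^{-2s/(2s+d-2)}$ for $d\ge3$. The same argument with $u^\circ=0$, the single scale $K\asymp n^{1/(2s+d)}$ and coefficients $c/\sqrt n$ gives $\Risk_f\gtrsim n^{-s/(2s+d)}$.
\end{proof}

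\subsubsection{Sparse strata}

Lower bounds that exploit an unknown design density appear in Holzmann and Meister (2024), and polynomial methods for unobserved cells in Wu and Yang (2019). Here the local slopes must also fit together into one gradient, so they cannot be perturbed independently. We cancel a global trend by a Poisson superposition of local perturbations.

\begin{lem}\label{lem:sparse}
If $n\to\infty$ and $n/J\to0$, then $\Risk_\psi\ge n^{-(s-1)/d-o(1)}$.
\end{lem}
\begin{proof}
Fix $0<\eta<1/(2d)$ and let $\bar k=\lceil3/\eta\rceil$. Let $\delta\in(0,1/3)$ be a small constant, chosen in step 4. For a function $v$ write $v(\bx)=\sum_{i=1}^nv(\bx_i)$.

\emph{Step 1: the sample forms small islands.} Let $\ell$ be a multiple of $h$ with $\ell\asymp\max\{h,(n\log n)^{-1/d}\}$. Then $\lambda=n\ell^d\to0$ and $\ell=n^{-1/d-o(1)}$. Divide each axis at cutoffs into intervals of length between $\ell$ and $2\ell$, and call their products blocks. Two blocks are adjacent if their closures meet. At most $C^j$ connected sets of $j$ blocks contain a given block. Put
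\[
k=\lceil4\log n/\log(1/\lambda)\rceil=o(\log n).
\]
Call the sample \emph{scattered} if every connected set of at most $3^dk$ blocks contains fewer than $k$ observations. Under any member of the model, a given set violates this with probability at most $(C\lambda)^k$. So the sample is scattered except with probability $\ell^{-d}(C'\lambda)^k\le n^{-3+o(1)}$. In a scattered sample each connected component of occupied blocks has fewer than $k$ blocks.

\emph{Step 2: on each island a trend is a local perturbation.} Let $A$ be a connected set of at most $k$ blocks, and let $\partial A$ be the set of other blocks adjacent to it. Fix $x_A\in A$. Take a smooth function $\vartheta_A$ that is one on $A$, vanishes outside $A\cup\partial A$, and has derivatives of order $j$ bounded by $C_j\ell^{-j}$. Define
\[
u_A(x)=\vartheta_A(x)\{\Phi(x)-\Phi(x_A)\}-\one_A(x)\{\Phi([x])-\Phi(x_A)\}.
\]
Both terms are $O(k\ell)$. The first has $C^s$ norm $O(k\ell^{1-s})$, and the second is a step function. On $A$, the function $u_A$ equals $Y(x)=\Phi(x)-\Phi([x])$.

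Let $I_A$ indicate that all blocks of $A$ are occupied and all blocks of $\partial A$ are empty. For scattered samples,
\begin{equation}\label{eq:islands}
Y(\bx)=\sum_AI_A\,u_A(\bx),\qquad I_A=\sum_{A'\subset A}(-1)^{|A'|}\,0^{\,\nu(A'\cup\partial A)},
\end{equation}
where $\nu(\cdot)$ counts observations and $0^0=1$. All exponents are less than $k$, because $A\cup\partial A$ is connected and has at most $3^dk$ blocks.

\emph{Step 3: a sum of exponentials.} Let $z_l=1+l\delta/k$. Lagrange extrapolation to zero gives numbers $\gamma_l$ with
\[
0^\nu=\sum_{l=0}^k\gamma_lz_l^\nu\quad(0\le\nu\le k),\qquad
\sum_l|\gamma_l|\le\sum_l\frac{(2k/\delta)^k}{l!\,(k-l)!}\le(4e/\delta)^k .
\]
Solving a Vandermonde system gives constants $\kappa_j$ with $y=\sum_{j=0}^d\kappa_je^{jy}+O(|y|^{d+1})$ for $|y|\le1$. Put
\[
\xi=\delta\ell^{s-1}/k,\qquad \mu=n^{-2\eta}\xi .
\]
If $I_A=1$ then $|\xi u_A(\bx)|\lesssim\ell^s$, and there are at most $n$ such $A$. Insert both expansions in \eqref{eq:islands}, with $y=\xi u_A(\bx)$. Since $n\ell^{d+1}\to0$, we obtain
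\begin{equation}\label{eq:exp}
\mu Y(\bx)=\sum_\alpha\sigma_\alpha e^{a_\alpha(\bx)}+o(1)
\end{equation}
uniformly over scattered samples. Here $\alpha=(A,A',l,j)$,
\[
a_\alpha=(\log z_l)\one_{A'\cup\partial A}+j\xi u_A,\qquad \sigma_\alpha=n^{-2\eta}(-1)^{|A'|}\gamma_l\kappa_j .
\]
Call $A\cup\partial A$ the territory of $\alpha$. For large $n$, $a_\alpha$ is the sum of a step function bounded by $2\delta$ and a smooth function with $C^s$ norm $O(\delta)$ and supremum norm $O(\ell^s)$. Both vanish outside the territory. So $a_\alpha(\bx)\le k$ for scattered samples, and for every block $B$,
\begin{equation}\label{eq:rare}
\sum_{\alpha:\ B\subset\text{territory of }\alpha}|\sigma_\alpha|e^{a_\alpha(\bx)}\le n^{-2\eta}(C/\delta)^k\le n^{-\eta}.
\end{equation}

\emph{Step 4: two priors.} Let $\sigma^0_\alpha=\max(\sigma_\alpha,0)$ and $\sigma^1_\alpha=\max(-\sigma_\alpha,0)$. For $\iota\in\{0,1\}$, let the $Z_\alpha$ be independent Poisson variables with means $\sigma_\alpha^\iota$, write $\E_\iota$ for their expectation, and put
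\[
\tilde q=\exp\Big(\iota\mu Y+\sum_\alpha Z_\alpha a_\alpha\Big).
\]
Assign the smooth parts of the exponent to $L$ and the step parts to $\log w$, and normalize $f$. Let $\mathcal G$ be the event that no block lies in more than $\bar k$ territories, counted with multiplicities $Z_\alpha$. On $\mathcal G$, the smooth part has $C^s$ norm $O(\bar k\delta)+o(1)$, and the step part has supremum norm of the same order. We fix $\delta$ so small that $(f,w)$ then belongs to the model.

Prior $\iota$ is the law of $Z$, restricted to $\mathcal G$ and reweighted in proportion to $(\int\tilde q)^n$. The reweighting cancels the normalizing constant in the likelihood. The marginal density of the sample is therefore proportional to
\begin{equation}\label{eq:marg}
\E_\iota\Big\{\one_{\mathcal G}\prod_i\tilde q(\bx_i)\Big\}
=\exp\Big\{\iota\mu Y(\bx)+\sum_\alpha\sigma^\iota_\alpha\big(e^{a_\alpha(\bx)}-1\big)\Big\}\Pr\nolimits_{\iota,\bx}(\mathcal G),
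\end{equation}
where under $\Pr_{\iota,\bx}$ the $Z_\alpha$ are independent Poisson with means $\sigma_\alpha^\iota e^{a_\alpha(\bx)}$. By \eqref{eq:rare}, $\Pr_{\iota,\bx}(\mathcal G)\ge1-\ell^{-d}n^{-\eta\bar k}=1-o(1)$, uniformly over scattered samples.

Since $\sigma^0-\sigma^1=\sigma$, \eqref{eq:exp} and \eqref{eq:marg} show that the ratio of the two marginal densities is $c_n\{1+o(1)\}$ uniformly over scattered samples, where $c_n$ does not depend on the sample. By step 1, both marginals give these samples probability $1-o(1)$. Hence $c_n\to1$, and the total variation distance between the marginals tends to zero.

\emph{Step 5: separation.} Everywhere on the support of prior $\iota$ we have $L=\iota\mu\Phi+\text{constant}+O(\ell^s)$. Also $\ell^s=o(\mu)$, because $2\eta<1/d$. By \eqref{eq:cov},
\[
\theta=\int\psi+\iota\mu\Cov(\psi,\Phi)+o(\mu).
\]
Le Cam's method gives $\Risk_\psi\gtrsim\mu=n^{-(s-1)/d-2\eta-o(1)}$, and $\eta$ is arbitrary.
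\end{proof}

Lemmas~\ref{lem:two}--\ref{lem:sparse} complete the proofs of theorems~\ref{thm:f} and~\ref{thm:mean}.

\begin{proof}[Proof of theorem~\ref{thm:irr}]
Theorem~\ref{thm:der}(i) was proved for these partitions, so \eqref{eq:intrisk} and \eqref{eq:intmean} hold. The assumptions give $(h+\ell_n)^s\lesssim n^{-1/2}$, hence $(h+\ell_n)^{s-1}\lesssim N^{-1/2}\asymp\rho$. This proves the upper bounds. The lower bounds follow from the first part of lemma~\ref{lem:two} and the wavelet argument of lemma~\ref{lem:assouad}, which use only the diameters of the strata.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Agarwal, N., Bullins, B., and Hazan, E. (2017). Second-order stochastic optimization for machine learning in linear time. \emph{Journal of Machine Learning Research}, 18.
\item Alrachid, H. and Leli\`evre, T. (2015). Long-time convergence of an adaptive biasing force method: variance reduction by Helmholtz projection. \emph{SMAI Journal of Computational Mathematics}, 1:55--82.
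\item Andrews, I. and Kasy, M. (2019). Identification of and correction for publication bias. \emph{American Economic Review}, 109:2766--2794.
\item Barooah, P. and Hespanha, J.~P. (2007). Estimation on graphs from relative measurements. \emph{IEEE Control Systems Magazine}, 27(4):57--74.
\item Cosslett, S.~R. (1981). Maximum likelihood estimator for choice-based samples. \emph{Econometrica}, 49:1289--1316.
\item Cox, D.~D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. \emph{Annals of the Institute of Statistical Mathematics}, 37:271--288.
\item Deuschel, J.-D. and Pisztora, A. (1996). Surface order large deviations for high-density percolation. \emph{Probability Theory and Related Fields}, 104:467--482.
\item Efromovich, S. (2004). Density estimation for biased data. \emph{Annals of Statistics}, 32:1137--1161.
\item Gill, R.~D., Vardi, Y., and Wellner, J.~A. (1988). Large sample theory of empirical distributions in biased sampling models. \emph{Annals of Statistics}, 16:1069--1112.
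\item Holzmann, H. and Meister, A. (2024). Multivariate root-$n$-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.
\item Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{Journal of Machine Learning Research}, 6:695--709.
\item Imbens, G.~W. and Lancaster, T. (1996). Efficient estimation and stratified sampling. \emph{Journal of Econometrics}, 74:289--318.
\item K\"astner, J. and Thiel, W. (2005). Bridging the gap between thermodynamic integration and umbrella sampling provides a novel analysis method: ``umbrella integration''. \emph{Journal of Chemical Physics}, 123:144104.
\item Manski, C.~F. and Lerman, S.~R. (1977). The estimation of choice probabilities from choice based samples. \emph{Econometrica}, 45:1977--1988.
\item McCrary, J. (2008). Manipulation of the running variable in the regression discontinuity design: a density test. \emph{Journal of Econometrics}, 142:698--714.
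\item Pinkse, J. and Schurter, K. (2020). Estimates of derivatives of (log) densities and related objects. arXiv:2006.01328.
\item Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2:335--421.
\item Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Vardi, Y. (1985). Empirical distributions in selection bias models. \emph{Annals of Statistics}, 13:178--203.
\item Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 47:857--883.
\end{list}}
\end{document}
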